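# Minimax Theorems for Translation Invariant, Dimension-free Classes of Level Sets: A Complete List

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all minimax theorems whose only assumption is that the strategy sets and the level sets of the function belong to prescribed classes of compact subsets of the spaces $\mathbb R^n$, $n\ge1$, the classes being stable under intersections, translations, permutations of coordinates and products with intervals. The maximal admissible classes form three one-parameter families. They are the exponential deformations, with their tropical limits, of ordinary convexity and of the two broken lines used by Tuy for monotonic functions. Exactly three of them remain if invariance under rescaling of each coordinate is also required. We further prove a converse of Sion's theorem in locally convex spaces: for nontrivial families of compact sets stable under intersections and point reflections, the minimax equality forces convexity.

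*2020 Mathematics Subject Classification.* 49J35, 52A01, 54D05, 26E60.

*Key words.* Topological minimax theorems, connectedness, generalized convexity, monotonic functions, exponential means, converse of Sion's theorem.

## 1. Introduction

Consider a real function $F(x,y)$ on a product $C\times D$ of compact sets, lower semi-continuous (lsc) in $x$ and upper semi-continuous (usc) in $y$. By Sion's theorem [15], the equality

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y)\tag{1}$$

holds when $C$, $D$, the sublevel sets in $x$ and the superlevel sets in $y$ are convex. Wu [19], Tuy [17] and König [13] showed that convexity can be replaced by connectedness properties of these sets and of their intersections. The theory has since been developed in interval spaces and in more abstract settings; see Stachó [16], Kindler and Trost [12], Kindler [11], and Greco and Horvath [8].

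It is much less clear which functions have been gained in this way, since connectedness is easily destroyed by intersection. In the last section of his survey [18], Tuy asks what classes of functions, other than the quasiconvex-quasiconcave ones, satisfy König's conditions. He proposes the monotonic functions, and joins two points $a,b$ by a broken line through their coordinatewise maximum $a\vee b$ or minimum $a\wedge b$.

Further examples come from generalized convexity. Among them are the convexities defined by generalized means (Avriel [1], Ben-Tal [2]), their max-plus limits (Briec and Horvath [4]), and those considered by Joó [10]. Ky Fan inequalities and equilibrium theorems in idempotent convexities are proved in [5], [6]. To our knowledge, no list of such examples has been shown to be complete.

Our purpose is to give a complete list under assumptions shared by quasiconvex and monotonic functions. The class is defined in every dimension, it has no preferred origin and no preferred order of the variables, it admits dummy variables, and it is stable under upper envelopes. We do not assume connectedness, the existence of segments or means, or any regularity beyond semi-continuity.

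The answer (Theorem 2.1) is that all level sets on either side must be convex with respect to one system of paths. Up to an exponential change of the coordinates, or a limit of such changes, these paths are the straight segments or one of Tuy's two kinds of broken lines. In particular, every minimax theorem of this type is a special case of Tuy's theorem of 1974.

Section 2 states the classification and proves its elementary parts. In Section 3 we attach to each admissible class a connected semigroup of means. Section 4 is the heart of the proof: a fixed point argument shows that every such semigroup contains, at least locally, exponential means or their limits. The proof is completed in Section 5. Section 6 gives a converse of Sion's theorem in a fixed pair of locally convex spaces.

## 2. Minimax classes

The empty set is regarded as connected. A *box* is a product of compact intervals, possibly degenerate, and $\langle a,b\rangle$ is the smallest box containing $a$ and $b$. Vectors are ordered coordinatewise, and functions of one real variable act on vectors coordinatewise.

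A *class* is a sequence $\mathcal K=(\mathcal K_n)_{n\ge1}$, where $\mathcal K_n$ is a family of compact subsets of $\mathbb R^n$, such that:

- (C1) the intersection of any nonempty subfamily of $\mathcal K_n$ belongs to $\mathcal K_n$;
- (C2) every compact interval $I$ belongs to $\mathcal K_1$, and $K\times I\in\mathcal K_{n+1}$ for $K\in\mathcal K_n$;
- (C3) $\mathcal K_n$ is invariant under translations and permutations of coordinates.

Every class contains all boxes and the empty set. Two classes $\mathcal K,\mathcal L$ form a *minimax pair* if (1) holds whenever $C\in\mathcal K$ and $D\in\mathcal L$ are nonempty and $F:C\times D\to\mathbb R$ satisfies

$$\{x\in C\mid F(x,y_0)\le\alpha\}\in\mathcal K,\qquad \{y\in D\mid F(x_0,y)\ge\alpha\}\in\mathcal L\tag{2}$$

for all $x_0\in C$, $y_0\in D$, $\alpha\in\mathbb R$. Such an $F$ is lsc in $x$ and usc in $y$.

For $\lambda\in\mathbb R$ put $e_\lambda(v)=(e^{\lambda v}-1)/\lambda$, with $e_0(v)=v$. For $a,b\in\mathbb R^n$ define

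$$[a,b]_\lambda=\{e_\lambda^{-1}\big((1-\theta)e_\lambda(a)+\theta e_\lambda(b)\big)\mid 0\le\theta\le1\}.$$

For $a\le b$, writing $\mathbf 1=(1,\dots,1)$, define also

$$[a,b]_{+\infty}=\{a\vee(b-t\mathbf 1)\mid t\ge0\},\qquad [a,b]_{-\infty}=\{b\wedge(a+t\mathbf 1)\mid t\ge0\}.$$

The *standard path systems* are

$$\begin{aligned}
E_\lambda(a,b)&=[a,b]_\lambda, &&\lambda\in\mathbb R,\\
U_\lambda(a,b)&=[a,a\vee b]_\lambda\cup[b,a\vee b]_\lambda, &&\lambda\in[-\infty,+\infty],\\
L_\lambda(a,b)&=[a\wedge b,a]_\lambda\cup[a\wedge b,b]_\lambda, &&\lambda\in[-\infty,+\infty].
\end{aligned}$$

For a standard path system $P$, let $\mathcal K(P)$ consist of the compact sets $K$ such that $P(a,b)\subset K$ for all $a,b\in K$. Thus $E_0$ gives ordinary convexity, while $U_0$ and $L_0$ are the broken lines of [18, Section 6]. The systems $U_{+\infty}$ and $L_{-\infty}$ give max-plus and min-plus convexity, which are the limits of $E_\lambda$ as $\lambda\to\pm\infty$ (cf. [4]).

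**Theorem 2.1.** *For two classes $\mathcal K,\mathcal L$ the following are equivalent:*

- (i) *$\mathcal K,\mathcal L$ form a minimax pair;*
- (ii) *all members of $\mathcal K$ and of $\mathcal L$ are connected;*
- (iii) *$\mathcal K\subset\mathcal K(P)$ and $\mathcal L\subset\mathcal K(P')$ for some standard path systems $P,P'$.*

*Moreover, the $\mathcal K(P)$ are pairwise distinct classes, and each is maximal among the classes with connected members.*

The implication (ii)$\Rightarrow$(iii) occupies Sections 3–5. Here we prove the rest. Call a compact set *box-connected* if its intersection with every box is connected.

**Lemma 2.2.** *A compact set $A\subset\mathbb R^n$ is box-connected if and only if $A\cap\langle a,b\rangle\ne\{a,b\}$ for all distinct $a,b\in A$.*

*Proof.* Necessity is clear. Suppose that, for some box $Q$, the set $A\cap Q$ is the union of two disjoint nonempty compact sets. Choose $a$ in one and $b$ in the other at minimal Euclidean distance. Any other point of $\langle a,b\rangle\subset Q$ is at distance less than $|a-b|$ from both, so it is not in $A$. ■

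*Proof of* (i)$\Rightarrow$(ii). If a member of $\mathcal K$ is disconnected, Lemma 2.2 gives a two-point set $C=\{a,b\}\in\mathcal K$. Take $D=[0,1]$, $F(a,y)=y$ and $F(b,y)=1-y$. Then (2) holds, and the two sides of (1) are $1$ and $1/2$. For $\mathcal L$, exchange the variables and change the sign of $F$. ■

**Lemma 2.3.** *Let $P$ be a standard path system. For $a\ne b$, the set $P(a,b)$ is an arc from $a$ to $b$ in $\langle a,b\rangle$, and its subarc between any two of its points $c,d$ is $P(c,d)$. Furthermore, $\mathcal K(P)$ is a class.*

*Proof.* For finite $\lambda$, the set $[a,b]_\lambda$ is a straight segment in the coordinates $e_\lambda(x)$. For $\lambda=+\infty$, take $c=a\vee(b-t\mathbf 1)$ and $d=a\vee(b-s\mathbf 1)$ with $s\le t$. Then

$$c\vee(d-r\mathbf 1)=a\vee(b-\min\{t,s+r\}\mathbf 1),\qquad r\ge0,$$

which is the subarc property. The case $\lambda=-\infty$ is symmetric.

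The two legs of $U_\lambda(a,b)$ move disjoint sets of coordinates. Hence they meet only at $a\vee b$, and $c\vee d=a\vee b$ when $c,d$ lie on different legs. The same argument applies to $L_\lambda$.

Finally, $P$ commutes with permutations, with deletion of a coordinate, and with translations, because $e_\lambda(v+c)$ is an affine function of $e_\lambda(v)$. This gives (C2) and (C3), and (C1) is obvious. ■

*Proof of* (iii)$\Rightarrow$(i). We use the following case of Tuy's theorem ([17]; see [18, Theorem 2.1]). Let $C$ be compact and let $F$ be lsc in $x$ and usc in $y$. Suppose that, for each $\alpha$, all finite intersections of the sets $\{x\in C\mid F(x,y)\le\alpha\}$ are connected. Suppose also that any two points of $D$ are joined by a continuous path $u:[0,1]\to D$ with

$$F(x,u(t))\ge\min\{F(x,u(\theta)),F(x,u(\theta'))\}\qquad(x\in C,\ \theta\le t\le\theta').$$

Then (1) holds.

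Under (iii), these intersections belong to $\mathcal K(P)$ and so are connected. By Lemma 2.3 and (2), a parametrization of $P'(a,b)$ serves as $u$. ■

*Proof of the last assertion of Theorem 2.1.* By Lemma 2.3, $P(a,b)\in\mathcal K(P)$. Let $\mathcal K\supset\mathcal K(P)$ be a class with connected members, and let $a,b\in K\in\mathcal K$. Then $K\cap P(a,b)$ is connected, so it is the whole arc. Thus $\mathcal K=\mathcal K(P)$.

Since $P(a,b)$ is the smallest member of $\mathcal K(P)$ containing $a$ and $b$, the class determines the paths. The path from $(1,0)$ to $(0,1)$ distinguishes the types $E,U,L$. The path from $(0,0)$ to $(1,2)$ has initial slope $1+e^\lambda\in[1,+\infty]$, which determines $\lambda$. ■

## 3. From level sets to means

In this section $\mathcal K$ is a class with connected members. Its members are then box-connected. Following an idea familiar from universal algebra [7], we study the operations that preserve all of them. We first show that variables can be identified and compared without losing connectedness.

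**Lemma 3.1.** *Let $A$ be box-connected and invariant under the exchange $\tau$ of two coordinates $i,j$, and let $H=\{x\mid x_i=x_j\}$. Then $A\cap H$ is box-connected.*

*Proof.* Let $a,b\in A\cap H$ be distinct. By Lemma 2.2 it suffices to find a third point of $A\cap H$ in $\langle a,b\rangle$.

For $p\in A\cap\langle a,b\rangle$, the connected set $A\cap\langle p,\tau p\rangle$ meets $H$ at some point $q\in\langle a,b\rangle$. Here $q_i$ lies between $p_i$ and $p_j$, and $q_k=p_k$ for $k\ne i,j$. If $a_k\ne b_k$ for some $k\ne i,j$, choose $p$ with $p_k$ strictly between them. Then $q\ne a,b$.

Otherwise $\langle a,b\rangle$ is a square, and we choose $p$ on the diagonal that does not contain $a,b$. If $p$ is not a corner, then again $q\ne a,b$. If $p$ is a corner, then $A$ contains all four corners. A box-connected set contains every axis-parallel segment whose ends it contains, so $A$ contains the whole square. ■

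For $K\in\mathcal K_r$ and any map $\sigma:\{1,\dots,r\}\to\{1,\dots,n\}$, put

$$K^\sigma=\{x\in\mathbb R^n\mid (x_{\sigma(1)},\dots,x_{\sigma(r)})\in K\}.$$

**Lemma 3.2.** *The intersection of a box with finitely many sets $K^\sigma$, hyperplanes $\{x_i-x_j=c\}$ and half-spaces $\{x_i-x_j\le c\}$ is connected.*

*Proof.* Let $\mathcal K'_n$ consist of the sets $\{x\in\mathbb R^n\mid(x,x)\in K\}$ with $K\in\mathcal K_{2n}$. Then $\mathcal K'$ is a class. Such a set does not change if $K$ is replaced by the intersection of its images under the group generated by the exchanges of $i$ and $n+i$, $1\le i\le n$. Applying Lemma 3.1 $n$ times, we see that the members of $\mathcal K'$ are connected.

By iteration, $\{x\mid(x,\dots,x)\in K\}$ is connected for every $k$ and every $K\in\mathcal K_{2^kn}$. For large $k$, the intersection of a box with finitely many sets $K^\sigma$ has this form: read the $l$-th argument of each $K$ from the $l$-th copy of $x$.

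A hyperplane $\{x_i-x_j=c\}$, $i\neq j$, is eliminated by substituting $x_i-c$ for $x_j$. By translation invariance, this gives a homeomorphic set of the same kind in one variable less. So the lemma holds when there are no half-spaces.

Now use induction on the number of half-spaces, allowing any number of hyperplanes. It suffices to show the following: if $A$ is compact, $\ell$ is linear, and both $A$ and $A\cap\{\ell=c\}$ are connected, then so is $A\cap\{\ell\le c\}$. In a partition of the last set into two nonempty closed parts, one part would miss $\{\ell=c\}$. That part would be a proper open and closed subset of $A$, which is impossible. ■

Let $\mathcal M$ be the set of nondecreasing 1-Lipschitz maps $m:\mathbb R\to\mathbb R$ with $m(0)=0$. It is convex, and it is compact and metrizable under locally uniform convergence. Each $m\in\mathcal M$ defines a mean $a+m(b-a)$. Put

$$m^*(v)=-m(-v),\qquad \tilde m=\mathrm{id}-m^*.$$

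We call $\tilde m\in\mathcal M$ the *reversal* of $m$, since $a+\tilde m(b-a)=b+m(a-b)$.

A *semigroup of means* is a closed subset of $\mathcal M$ that contains $0$ and $\mathrm{id}$ and is stable under composition and reversal.

**Proposition 3.3.** *The set*

$$S(\mathcal K)=\{m\in\mathcal M\mid a+m(b-a)\in K\ \text{ whenever } a,b\in K\in\mathcal K\}$$

*is a connected semigroup of means.*

*Proof.* Only connectedness needs proof. Let $\Lambda$ be a finite set of triples $(K,a,b)$, and let $S_\Lambda$ be the compact set of those $m\in\mathcal M$ that satisfy the corresponding conditions. List the number $0$ and the coordinates of the vectors $b-a$ as $v_1<\dots<v_N$.

The image of $S_\Lambda$ under $m\mapsto(m(v_j))_j$ consists of the points $x\in\langle0,(v_1,\dots,v_N)\rangle$ such that

$$0\le x_{j+1}-x_j\le v_{j+1}-v_j\qquad(1\le j<N)$$

and $x\in(K-a)^\sigma$ for each triple, where $v_{\sigma(l)}=b_l-a_l$. Indeed, any such $x$ extends to a member of $\mathcal M$ by interpolation. This image is connected by Lemma 3.2. The fibres are convex and $S_\Lambda$ is compact, so $S_\Lambda$ is connected. Hence $S(\mathcal K)$ is a directed intersection of compact connected sets, and is connected. ■

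## 4. Connected semigroups of means

Write $v_+=\max\{v,0\}$. A semigroup of means is of *lattice type* if it contains $v\mapsto v_+$ or $v\mapsto\min\{v,0\}$. These maps define the means $a\vee b$ and $a\wedge b$. For $\lambda\in\mathbb R$ put $m_\lambda=e_\lambda^{-1}\circ(\tfrac12e_\lambda)$, so that

$$e_\lambda\big(a+m_\lambda(b-a)\big)=\tfrac12\big(e_\lambda(a)+e_\lambda(b)\big).\tag{3}$$

It is classical that the translation invariant quasi-arithmetic means are the arithmetic and exponential ones (Nagumo [14]). Our means satisfy no associativity law, and the exponential means will have to be constructed inside the semigroup.

**Theorem 4.1.** *Let $S$ be a connected semigroup of means.*

- (i) *If $S$ is not of lattice type, some member of $S$ coincides with some $m_\lambda$ on an interval $(-\delta,\delta)$, $\delta>0$.*
- (ii) *If $S$ is of lattice type, then either some member of $S$ coincides with some $m_\lambda$ on an interval $[0,\delta)$, $\delta>0$, or the restrictions of the members of $S$ to $[0,\infty)$ include all the maps $\min\{v,t\}$, $t>0$, or they include all the maps $(v-t)_+$, $t>0$.*

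### Truncations

For $p,q\in[0,\infty]$ let $c_{q,p}(v)=\max\{-q,\min\{v,p\}\}$, and put

$$\Sigma=\{(q,p)\mid c_{q,p}\in S\}.$$

This set is closed in $[0,\infty]^2$. The reversal $\tilde c_{q,p}$ equals $(v-q)_+$ for $v\ge0$ and $-(-v-p)_+$ for $v\le0$. Composing such reversals shows that $\Sigma$ is stable under addition.

The fixed points of any $m\in S$ form an interval, with ends $-q\le0\le p$, and the iterates $m^k$ converge to $c_{q,p}$. Hence $(q,p)\in\Sigma$. Taking multiples of this pair, we obtain:

(L) *If some $m\in S$ has a nonzero fixed point of one sign and none of the other sign, then $S$ is of lattice type.*

### Generators

Fix $\delta>0$ and put $J=(-\delta,\delta)$. Let $\mathcal W$ be the cone of nondecreasing functions $W:J\to\mathbb R$ with $W(0)=0$, regarded as a subset of the Fréchet space $L^1_{\rm loc}(J)$. Convergence in $\mathcal W$ is equivalent to convergence almost everywhere, and also to convergence at every continuity point of the limit. By Helly's selection theorem, pointwise bounded subsets of $\mathcal W$ are relatively compact.

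A *trajectory* of $W$ is a Lipschitz function $u:[0,\infty)\to J$ such that

$$W(u(t)-)\le-u'(t)\le W(u(t)+)\quad\text{for almost all }t.\tag{4}$$

A trajectory starts from each $v\in J$: move towards $0$ with speed $|W|$, and stop on reaching the closure of the zero set of $W$. It is unique, since by monotonicity the distance between two trajectories cannot increase. Denote it by $\varphi^W_t(v)$. Then $\varphi^W_{s+t}=\varphi^W_s\circ\varphi^W_t$, and

$$\big(v-\varphi^W_h(v)\big)/h\to W(v)\qquad(h\downarrow0)\tag{5}$$

at $v=0$ and at every continuity point of $W$.

The next lemma is a one-dimensional case of standard facts on monotone operators [3].

**Lemma 4.2.** *If $W_k\to W$ in $\mathcal W$, then $\varphi^{W_k}_t\to\varphi^W_t$ pointwise on $J$. If moreover $W_k=(\mathrm{id}-n_k)/h_k$ on $J$, with $n_k\in\mathcal M$ and $0<h_k\to0$, then $n_k^{\lfloor t/h_k\rfloor}\to\varphi^W_t$ pointwise on $J$.*

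*Proof.* Fix $v\in J$. Let $u_k$ be the trajectory of $W_k$ from $v$ or, for the second statement, the piecewise linear function with $u_k(jh_k)=n_k^j(v)$. These functions take values between $0$ and $v$ and are uniformly Lipschitz. Let $u$ be the locally uniform limit of a subsequence.

Let $s<u(t_0)<s'$, where $s,s'$ are continuity points of $W$. On a fixed neighborhood of $t_0$, for large $k$, we have $W_k(s)\le-u_k'\le W_k(s')$ almost everywhere. The bounds pass to the limit. Thus $u$ satisfies (4), and uniqueness gives the result. ■

Let $\mathcal T$ be the set of $W\in\mathcal W$ such that every $\varphi^W_t$ is the restriction of a member of $S$. It plays the role of the tangent wedge of a Lie semigroup [9]. When convenient, we identify $\varphi_t^W$ with such a member.

**Lemma 4.3.**

- (i) *If $n_k\in S$, $0<h_k\to0$ and $(\mathrm{id}-n_k)/h_k\to W$ in $\mathcal W$, then $W\in\mathcal T$.*
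- (ii) *$\mathcal T$ is a closed convex cone.*
- (iii) *Let $W\in\mathcal T$ and $m\in S$. If, for almost all $v\in J$, the point $m^*(v)$ is $0$ or a continuity point of $W$, then $W\circ m^*\in\mathcal T$.*

*Proof.* Statement (i) and the closedness of $\mathcal T$ follow from Lemma 4.2 and the compactness of $S$. Multiplying $W$ by a positive constant only rescales time. For $W,V\in\mathcal T$, the functions $(\mathrm{id}-\varphi^W_h\circ\varphi^V_h)/h$ converge to $W+V$ at common continuity points, so $W+V\in\mathcal T$ by (i).

For (iii), note that the reversal of $\tilde n\circ m$ is $\mathrm{id}-(\mathrm{id}-n)\circ m^*$. Take $n=\varphi^W_h$ and apply (5) and (i). ■

**Lemma 4.4.** *Suppose that $\mathcal T$ contains a function*

$$W=\alpha e_\mu\ \text{ on }(0,\delta),\qquad W=\beta e_\mu\ \text{ on }(-\delta,0),\tag{6}$$

*where $\alpha,\beta>0$ and $\mu\in\mathbb R$. Then some member of $S$ coincides with $m_{-\mu}$ on $[0,\delta)$. If $S$ is not of lattice type, some member coincides with $m_{-\mu}$ on $J$.*

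*Proof.* Put $\lambda=-\mu$. Since $e_\lambda'/e_\lambda=1/e_\mu$, we have

$$e_\lambda(\varphi^W_t(v))=e^{-\alpha t}e_\lambda(v)\quad(v>0),\qquad e_\lambda(\varphi^W_t(v))=e^{-\beta t}e_\lambda(v)\quad(v<0).$$

Taking $t=(\log2)/\alpha$ proves the first statement, and also the second if $\alpha=\beta$.

Suppose $\alpha\ne\beta$ and put $h=e^{-t\min\{\alpha,\beta\}}$. As $t\to\infty$, the functions $(\varphi^W_t)^*/h$ converge to some $V\in\mathcal W$ that vanishes on one half of $J\setminus\{0\}$ and nowhere on the other. Lemma 4.3(i), applied to the reversals of the maps $\varphi^W_t$, gives $V\in\mathcal T$. By (L) applied to $\varphi^V_1$, the semigroup $S$ is of lattice type. ■

### Proof of Theorem 4.1

**I. Case where $\Sigma$ has points with an arbitrarily small positive coordinate.**

Suppose first that $(q_k,p_k)\in\Sigma$ and $0<p_k\to0$. We may assume that $q_k/p_k\to q\in[0,\infty]$. Multiplying by $\lfloor t/p_k\rfloor$ and passing to the limit, we get $(tq,t)\in\Sigma$ for all $t>0$. If instead the first coordinates are small, we get $(t,tp)\in\Sigma$ for all $t>0$, with some $p\in[0,\infty]$.

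On $[0,\infty)$ we have $c_{tq,t}(v)=\min\{v,t\}$ and $\tilde c_{t,tp}(v)=(v-t)_+$. This proves (ii) in the present case.

Now let $S$ not be of lattice type. The limiting ratio cannot be $0$ or $\infty$, as one sees by letting $t\to\infty$ or $t\to0$. So there are $p,q\in(0,\infty)$ with $(tq,tp)\in\Sigma$ for all $t\ge0$.

Take $\delta=1$. The maps $\tilde c_{tq,tp}$ form the flow of the function $W_0$ equal to $q$ for $v>0$ and to $-p$ for $v<0$. Thus $W_0\in\mathcal T$. By Lemma 4.3(iii), $\mathcal T$ contains the step functions

$$W_0\circ(\tilde c_{tq,tp})^*=q\,\chi_{\{v>tp\}}-p\,\chi_{\{v<-tq\}}.$$

These vanish on $J$ for large $t$. Being a closed convex cone, $\mathcal T$ contains their integral over $t\ge0$. This integral equals $(q/p)v$ for $v>0$ and $(p/q)v$ for $v<0$. Lemma 4.4, with $\mu=0$, gives (i).

**II. Case where, for some $\delta>0$, all nonzero coordinates of points of $\Sigma$ exceed $\delta$.**

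We use this $\delta$ to define $J$. The hypothesis implies:

(F) *If $m\in S$ fixes a point $u\ne0$, then it fixes $\delta\operatorname{sgn}u$.*

If $S$ is of lattice type, replace it by the set of all $m\in\mathcal M$ whose restrictions to the two half-lines are restrictions of two, possibly different, members of $S$. This set is homeomorphic to a product of two continuous images of $S$. It is again a connected semigroup of means of lattice type, it satisfies (F), and it has the same restrictions to $[0,\infty)$. So in the lattice case we may assume that halves of members of $S$ can be combined freely. The two halves of any $W\in\mathcal T$ may then be multiplied by different positive constants.

Call $u,v\in J\setminus\{0\}$ *linked* if they have the same sign or if $S$ is not of lattice type. We shall find a function of the form (6) in $\mathcal T$.

*Step 1. For linked $u,v$ there is a constant $A(u,v)$ such that*

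$$|v-m(v)|\le A(u,v)\,|u-m(u)|\qquad\text{for all }m\in S.\tag{7}$$

Otherwise there are $n_k\in S$ with $|u-n_k(u)|<d_k/k$, where $d_k=|v-n_k(v)|\in(0,\delta)$. Put $N_k=\lceil1/d_k\rceil$, and let $m\in S$ be a cluster point of $n_k^{N_k}$. Since

$$|u-n_k^{N_k}(u)|\le N_kd_k/k\le(1+\delta)/k,$$

the map $m$ fixes $u$.

On the other hand, $n_k$ moves every point beyond $v$ towards $0$ by at least $d_k$. Hence $m$ moves $\delta\operatorname{sgn}v$ by at least $\min\{1,\delta-|v|\}$. By (F), $m$ has no nonzero fixed point of the sign of $v$. So $u,v$ have opposite signs, and $S$ is of lattice type by (L). This is impossible for a linked pair.

*Step 2. For linked $u,v$ there is a constant $A'(u,v)$ such that*

$$|W(v)|\le A'(u,v)\,|W(u)|\qquad\text{for all }W\in\mathcal T.\tag{8}$$

*Moreover, no trajectory of a function $W\in\mathcal T$ reaches $0$ from a nonzero point.*

Choose $v_1\in J$ strictly beyond $v$. For small $h$ we have $|v_1-\varphi^W_h(v_1)|\ge h|W(v)|$ and $|u-\varphi^W_h(u)|\le h|W(u)|$. So (8) holds with $A'(u,v)=A(u,v_1)$.

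Applying (7) to reversals, we see that a member of $S$ which vanishes at a nonzero point of $J$ vanishes on the whole half of $J$ containing that point. Suppose the trajectory from $v\ne0$ reached $0$. For small $h>0$, the map $\varphi^W_h$ would vanish at a nonzero point of this trajectory but not at $v$, a contradiction.

*Step 3. A compact convex set of generators.*

For $W\in\mathcal W$ let $I_+(W)$ and $I_-(W)$ be the integrals of $|W|$ over $(0,\delta/2)$ and $(-\delta/2,0)$. Let $B$ be the set of $W\in\mathcal T$ normalized by $I_+(W)=I_-(W)=1$ in the lattice case, and by $I_+(W)+I_-(W)=1$ otherwise.

The set $B$ is closed and convex. Its members satisfy $|W(\pm\delta/4)|\le4/\delta$. By (8), $B$ is pointwise bounded, hence compact, and its members vanish only at $0$.

To see that $B\ne\emptyset$ we use the connectedness of $S$. For large $k$ there is $n_k\in S$ with $n_k(\delta/2)=\delta/2-1/k$. In the lattice case we can also arrange that $n_k(-\delta/2)=-\delta/2+1/k$. By (7), the functions $k(\mathrm{id}-n_k)$ are pointwise bounded on $J$, so a subsequence converges to some $W\in\mathcal T$. We have $W\ge1$ on $(\delta/2,\delta)$, and in the lattice case also $W\le-1$ on $(-\delta,-\delta/2)$. By (8), $W$ vanishes only at $0$, so it can be normalized.

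*Step 4. A fixed point.*

For $W\in B$ and $v\ne0$, Step 2 shows that $\varphi^W_t(v)$ has the sign of $v$ and is determined by

$$\int_{\varphi^W_t(v)}^v\frac{ds}{W(s)}=t.$$

Thus $\varphi_t^W$ is injective. Consequently $(\varphi^W_t)^*(v)$ is a continuity point of $W$ for all but countably many $v$, and Lemma 4.3(iii) gives

$$R_tW:=W\circ(\varphi^W_t)^*\in\mathcal T.$$

This function vanishes only at $0$. If $W_k\to W$ in $B$, then Lemma 4.2 and monotonicity give $R_tW_k(v)\to R_tW(v)$ whenever $(\varphi^W_t)^*(v)$ is a continuity point of $W$. So $R_t$ is continuous on $B$.

Followed by normalization, $R_t$ maps $B$ continuously into itself. By the Schauder–Tychonoff theorem this map has a fixed point. Let $W_k$ be a fixed point for $t=2^{-k}$.

On each half of $J$, the function $R_{2^{-k}}W_k$ is a constant multiple of $W_k$. As both are monotone, the identity holds outside a countable set. It can therefore be iterated, and $R_tW_k$ is proportional to $W_k$ on each half for every multiple $t$ of $2^{-k}$. Let $W\in B$ be a cluster point of $(W_k)$. By continuity of $R_t$,

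$$R_tW\ \text{ is a positive multiple of }W\text{ on each half of }J,\text{ for every dyadic }t>0.\tag{9}$$

*Step 5. Identification of $W$.*

For $0<v<\delta$ put $f(v)=W(v)$ and $g(v)=-W(-v)$. The variable $\tau=\int_{\delta/2}^v ds/g(s)$ runs over an interval unbounded below, and $(\varphi^W_t)^*$ acts on it by $\tau\mapsto\tau-t$.

Write $\log f(v)=H(\tau)$. By (9), for each dyadic $t>0$ the difference $H(\tau)-H(\tau-t)$ is constant outside a countable set. This constant is additive in $t$, so it equals $\beta t$ for some $\beta\ge0$. Since $H$ is monotone, $H(\tau)-\beta\tau$ is constant.

The same argument applies on the negative half of $J$. With constants $c,c'>0$ and $\alpha,\beta\ge0$, we obtain

$$f(v)=c\exp\Big(\beta\int_{\delta/2}^v\frac{ds}{g(s)}\Big),\qquad g(v)=c'\exp\Big(\alpha\int_{\delta/2}^v\frac{ds}{f(s)}\Big).$$

Hence $f,g$ are continuous, and then continuously differentiable, with

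$$f'=\beta f/g,\qquad g'=\alpha g/f.$$

Since trajectories do not reach $0$, we have $f(0+)=g(0+)=0$. In particular $\alpha,\beta>0$.

The derivative of $\beta/g-\alpha/f$ vanishes, so this function is a constant $\mu$. The equations become

$$f'=\alpha+\mu f,\qquad g'=\beta-\mu g.$$

Therefore $f=\alpha e_\mu$ and $g=\beta e_{-\mu}$. As $e_{-\mu}(v)=-e_\mu(-v)$, the function $W$ has the form (6). Lemma 4.4 completes the proof of Theorem 4.1. ■

## 5. The classification and its consequences

It remains to pass from local to global information. We use a variant of the Tietze–Nakajima principle that closed, connected, locally convex sets are convex.

**Lemma 5.1.** *Let $\mathcal K$ be a class with connected members, let $\lambda\in\mathbb R$, $\delta>0$, and let $a,b\in K\in\mathcal K$. Then $[a,b]_\lambda\subset K$ in each of the following cases:*

- (i) *some member of $S(\mathcal K)$ equals $m_\lambda$ on $(-\delta,\delta)$;*
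- (ii) *some member of $S(\mathcal K)$ equals $m_\lambda$ on $[0,\delta)$, and $a\le b$.*

*Proof.* The set $A=e_\lambda(K\cap\langle a,b\rangle)$ is compact and box-connected. By (3) and uniform continuity, there is $\varepsilon>0$ such that $A$ contains the midpoint of any $z,z'\in A$ with $|z-z'|\le2\varepsilon$. In case (ii) we require here that $z\le z'$.

Consider sequences $z_0=e_\lambda(a),z_1,\dots,z_N=e_\lambda(b)$ in $A$ with steps of length at most $\varepsilon$, nondecreasing in case (ii). We claim that they exist for all large $N$. In case (i) this follows from connectedness.

In case (ii), take a maximal totally ordered subset $Z$ of $A$. It is compact and contains $e_\lambda(a)$ and $e_\lambda(b)$. By Lemma 2.2 and maximality, it has no two consecutive elements. So the sum of the coordinates maps $Z$ onto an interval, isometrically for the $\ell^1$ distance. This proves the claim.

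For fixed large $N$, choose such a sequence minimizing $\sum_j|z_j-z_{j-1}|^2$. Replacing an interior term by the midpoint of its neighbors gives an admissible sequence, with a smaller sum unless the term is unchanged. Hence the $z_j$ are equally spaced on the segment from $e_\lambda(a)$ to $e_\lambda(b)$. Letting $N\to\infty$ shows that $A$ contains this segment. ■

*Proof of Theorem 2.1,* (ii)$\Rightarrow$(iii). By Proposition 3.3, Theorem 4.1 applies to $S=S(\mathcal K)$. If $S$ is not of lattice type, Lemma 5.1(i) gives $\mathcal K\subset\mathcal K(E_\lambda)$ for some $\lambda\in\mathbb R$.

Let $S$ be of lattice type. Then there is $\lambda\in[-\infty,+\infty]$ such that $[a,b]_\lambda\subset K$ whenever $a,b\in K\in\mathcal K$ and $a\le b$. For the first alternative of Theorem 4.1(ii), this is Lemma 5.1(ii). For the other two it follows from

$$a+\min\{b-a,t\mathbf 1\}=b\wedge(a+t\mathbf 1),\qquad a+(b-a-t\mathbf 1)_+=a\vee(b-t\mathbf 1).$$

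In addition, all members of $\mathcal K$ are stable under $\vee$, or all are stable under $\wedge$. Accordingly $\mathcal K\subset\mathcal K(U_\lambda)$ or $\mathcal K\subset\mathcal K(L_\lambda)$. The same argument applies to $\mathcal L$. ■

We can now answer Tuy's question, for families with the stated invariances, directly in terms of functions. Call $f$ *$P$-quasiconvex* if $f\le\max\{f(a),f(b)\}$ on $P(a,b)$ for all $a,b$.

**Corollary 5.2.** *Let $\mathcal F$ be a family of lsc functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $n\ge1$, stable under translation of the argument, permutation of the variables and addition of a dummy variable. The following are equivalent:*

- (i) *every set $\{x\in Q\mid f_1(x)\le\alpha_1,\dots,f_k(x)\le\alpha_k\}$, with $Q$ a box, $f_j\in\mathcal F$ and $\alpha_j\in\mathbb R$, is connected;*
- (ii) *there is a standard path system $P$ such that all members of $\mathcal F$ are $P$-quasiconvex.*

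*Proof.* The intersections of boxes with arbitrary collections of sublevel sets of members of $\mathcal F$, together with the empty set, form a class. Under (i) its members are directed intersections of compact connected sets, hence connected. Theorem 2.1 then gives (ii). The converse follows from Lemma 2.3. ■

If the units in which the variables are measured are also irrelevant, only the three paths that occur in [18, Section 6] survive.

**Corollary 5.3.** *Suppose that the classes $\mathcal K,\mathcal L$ are invariant under all maps $x\mapsto(r_1x_1,\dots,r_nx_n)$ with $r_i>0$. They form a minimax pair if and only if each is contained in one of the three classes $\mathcal K(E_0)$, $\mathcal K(U_0)$, $\mathcal K(L_0)$.*

*Proof.* Sufficiency is part of Theorem 2.1. Conversely, let $\mathcal K\subset\mathcal K(P_\lambda)$, where $P$ stands for $E$, $U$ or $L$.

If $\lambda$ is finite, the identity $r^{-1}[ra,rb]_\lambda=[a,b]_{r\lambda}$ gives $\mathcal K\subset\mathcal K(P_{r\lambda})$ for all $r>0$. Letting $r\to0$, we get $\mathcal K\subset\mathcal K(P_0)$.

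If $\lambda=\pm\infty$ and $a\le b$, rescale so that all nonzero coordinates of $b-a$ equal $1$. Then $[a,b]_\lambda$ is a straight segment, and again $\mathcal K\subset\mathcal K(P_0)$. ■

**Remark 5.4.** Decreasing functions are $U_\lambda$-quasiconvex, and increasing functions are $L_\lambda$-quasiconvex, for every $\lambda$. The maximal classes contain many functions that are not monotonic. For example, $x_1-h(x)$ is $U_0$-quasiconvex whenever $h$ is increasing and is concave along segments with comparable ends. So is the maximum of such a function and an arbitrary decreasing one.

**Remark 5.5.** The invariance assumptions cannot be omitted. Without translations, $e_\lambda$ may be replaced by any increasing homeomorphism of $\mathbb R$. Without permutations, each coordinate may have its own $\lambda$. Theorem 2.1 also says nothing about hypotheses that are not stable under intersection, such as contractibility of the individual level sets.

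## 6. Minimax theorems in vector topological spaces

Among the standard path systems only $E_0$ is invariant under $x\mapsto-x$. This symmetry forces convexity even in a single space, with no coordinates or boxes.

Call a family of compact subsets of a Hausdorff locally convex space *symmetric* if it is stable under intersections of nonempty subfamilies and under all maps $x\mapsto z-x$. It is then translation invariant. Call it *nontrivial* if some member has more than one point. Minimax pairs of families are defined by (2), as before.

**Theorem 6.1.** *Let $\mathcal K,\mathcal L$ be nontrivial symmetric families of compact sets in real Hausdorff locally convex spaces $X,Y$. They form a minimax pair if and only if all their members are convex.*

We use the fact that a nonempty compact set in such a space has an extreme point, and hence a point that is not the midpoint of two distinct points of the set.

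**Lemma 6.2.** *A symmetric family $\mathcal K$ with a nonconvex member contains a two-point set.*

*Proof.* Let $K\in\mathcal K$ be nonconvex. Being closed, it has two points whose midpoint $z_0$ is not in $K$. Then $M_0=K\cap(2z_0-K)\in\mathcal K$ is nonempty and symmetric about $z_0\notin M_0$. By compactness there is a continuous linear map $\pi=(\pi_1,\dots,\pi_d):X\to\mathbb R^d$ with $\pi z_0\notin\pi M_0$.

For a nonempty centrally symmetric $M\in\mathcal K$ with $M\subset M_0$ and centre $z$, put

$$r(M)=\min_{x\in M}|\pi(x-z)|^2,\qquad w(M)=\sum_{i=1}^d\big(\max_M\pi_i-\min_M\pi_i\big).$$

Let $\Phi=r-\varepsilon w$, where $\varepsilon>0$ is so small that $\Phi(M_0)>0$. In the manner of Bishop and Phelps, write $M'\preceq M$ if $M'\subset M$ and $\Phi(M')\ge\Phi(M)$.

Let $(M_\gamma)$ be a chain, directed by reverse inclusion, and let $M$ be its intersection. The centres lie in the compact set $(M_0+M_0)/2$, so they converge along a subnet to some $z$. Then $M$ is nonempty and symmetric about $z$. Along this subnet $r(M)\ge\limsup r(M_\gamma)$, while $w(M)\le w(M_\gamma)$. Thus $M$ is a lower bound of the chain. By Zorn's lemma there is a minimal $M\preceq M_0$. Let $z$ be its centre.

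Suppose that $v\in M-M$ and $0<|\pi v|\le4\varepsilon$. The set $M'=M\cap(M+v)$ is nonempty and symmetric about $z+v/2$. For $x\in M'$, both $x$ and $x-v$ lie in $M$. This and the parallelogram law give

$$w(M')\le w(M)-|\pi v|,\qquad r(M')\ge r(M)-\tfrac14|\pi v|^2.$$

Hence $M'\preceq M$ and $M'\ne M$, a contradiction.

It follows that the compact set $\pi M$ is finite. It does not contain its centre, because $r(M)\ge\Phi(M)>0$, so it has at least two points. Choose $\pi_i$ nonconstant on $M$. Let $A$ and $B$ be the subsets of $M$ on which $\pi_i$ takes its largest and its second largest value.

Take $a\in A$ and $b\in B$ such that $a+b$ is an extreme point of $A+B$. Let $x,x'\in M$ satisfy $x+x'=a+b$. Comparing values of $\pi_i$, we may assume that $x\in A$ and $x'\in B$. Then $a+b$ is the midpoint of the points $a+x'$ and $x+b$ of $A+B$, so $x=a$ and $x'=b$. Therefore $M\cap(a+b-M)=\{a,b\}$. ■

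*Proof of Theorem 6.1.* Sufficiency is Sion's theorem, as recalled in the Introduction.

For necessity, note that $K\cap(2p-K)=\{p\}$ when $p$ is an extreme point of $K$. So both families contain all singletons and the empty set. Suppose that $\mathcal K$ has a nonconvex member. Take a two-point set $C=\{a,b\}\in\mathcal K$ from Lemma 6.2, and a set $D\in\mathcal L$ containing two distinct points $p,q$. Let $F$ equal $1$ at $(a,p)$ and $(b,q)$, and $0$ elsewhere. Then (2) holds, while the two sides of (1) are $1$ and $0$.

For a nonconvex member of $\mathcal L$, exchange the variables and change the sign of $F$. ■
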